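# Plan-At-Home Without Cases: One Short Proof for Single-Server and Multiple-Server Online Routing

Claude

*Autonomous unpublished manuscript*

We study online routing in a geodesic metric space, where servers must visit cities released over time and return to their origin as early as possible. Jaillet and Wagner (2008) showed that the algorithm Plan-At-Home, run at speed $\gamma\ge1$ with a $\rho$-approximate offline subroutine, is $(1+(2\rho-1)/\gamma)$-competitive for one server with precedence and capacity constraints. They stated the same bound for $m$ servers without these constraints.

We prove both bounds by one short argument that has no case analysis. It starts from the last time the online servers are ready to plan before the offline optimum finishes. For $m\ge2$, one step of the printed algorithm must be corrected, as a three-request example shows.

We also prove that the bound is tight for this algorithm when $\rho=1$, and best-possible among deterministic algorithms when $\rho=\gamma=1$. The published claim that it is best-possible at every speed is false for $\gamma\ge8$. We do not settle that claim for $1<\gamma<8$.

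*Subject classifications:* online algorithms; vehicle routing; competitive analysis.

## 1. Introduction

In the online traveling salesman problem (TSP), cities become known while the salesman is already on the road. He must visit each city after its release and finish at his origin. Applications add vehicle capacities, precedence constraints between cities, and fleets of several vehicles.

An online algorithm is *$c$-competitive* if, on every instance, it finishes within $c$ times the optimal offline completion time. Its *competitive ratio* is the least such $c$. Under *speed augmentation*, the online servers travel at speed $\gamma\ge1$ while the offline servers travel at unit speed.

Plan-At-Home (PAH) computes routes only at the origin. It abandons a route when a new request lies farther from the origin than the server does. This paper gives a simpler proof of its performance guarantee.

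### 1.1. Literature Review

Ausiello et al. (2001) introduced PAH, proved that it is 2-competitive for the online TSP, and gave a matching lower bound. Their analysis is still the one cited for this algorithm; see, e.g., Hu et al. (2022). It fixes the last release date and distinguishes three cases: the server is at home, turns back, or ignores the request. In the third case it moves to a second reference time, the release date of the ignored request that the optimum visits first, and estimates how much of the online route remains at that time.

Jaillet and Wagner (2008) extended PAH to precedence constraints, capacities, approximate routes, and faster servers. Their main bound (their Theorem 1) is proved through the same three cases. The multiple-server bound (their Theorem 4) is treated separately.

Ascheuer et al. (2000) obtained the ratio 2 for online dial-a-ride problems with a different algorithm, SMARTSTART, which waits deliberately and never abandons a route. Its analysis splits according to whether the server is idle, sleeping, or working. The later analysis of Birx and Disser (2020), for the open problem on the line, splits according to whether the server waits before its last route.

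Two ingredients of our upper bound come from Ausiello et al. (2001). One is that the optimum cannot finish before a request's release date plus its distance from the origin. The other is the shortcut that joins the optimal route at its first ignored city. Our lower bounds adapt the star with repeated requests that we recall from Lipmann (2003).

### 1.2. Our Contributions

Our contribution to the proof is its reference time. In place of the last release date, we use the last time $s\le Z^*$ at which the online fleet is ready to plan, where $Z^*$ is the optimal offline cost. A fleet that turns back is always home by time $Z^*$, so the plan started at $s$ is never abandoned. This has three consequences.

- The three cases become a single calculation.
- The second reference time and the estimate of a partly traveled route are not needed.
- Every offline server is shortcut against the same time $s$, so the proof for $m$ servers is the proof for one.

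The argument uses only the triangle inequality and the definition of the algorithm. We know of no earlier proof of the bound that avoids the case split. It yields the slightly stronger inequality
$$Z^{\mathrm{PAH}}\le Z^*+\frac{2\rho-1}{\gamma}\,Z^{r=0},$$
where $Z^{r=0}\le Z^*$ is the optimal cost without release dates. This holds for one server with precedence and capacity constraints, and for $m$ servers with capacities but no precedence constraints.

Two statements of Jaillet and Wagner (2008) are false as printed, so we cannot reprove them literally. Their multiple-server rule sends all but one server home when a request is ignored, and this can give the ratio $5/2$. We let all servers continue instead. Also, $1+1/\gamma$ is not best-possible for $\gamma\ge8$. We give short proofs of both facts. Their results on extra servers, advanced information, and asymptotics are outside our scope.

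**Outline.** Section 2 describes the problems and the algorithm. Section 3 proves the main theorem and the lower bounds. Section 4 justifies the two corrections, and §5 concludes.

## 2. Online Routing Problems

### 2.1. Single-Server Problems

Let $(\mathcal M,d)$ be a metric space with origin $o$. As is usual for these problems, any two points are joined by a shortest path, and a server may change course anywhere.

Request $i\in\{1,\dots,n\}$ becomes known at its release date $r_i\ge0$. It consists of finitely many cities $l_i^j$, each with a demand in $[0,Q]$, and may impose any acyclic precedence constraints among these cities. Its *radius* is
$$\delta_i=\max_j d(o,l_i^j).$$

The server starts at $o$ at time 0. Service is instantaneous and optional at each visit, and no city may be served before its release date. The demand served on one *tour*, that is, between consecutive visits to $o$, is at most $Q\le\infty$. The cost is the time at which every city has been served and the server is back at $o$.

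### 2.2. Multiple-Server Problems

With $m$ identical servers, the cost is the time at which every city has been served and all servers are back at $o$. When $m\ge2$ there are no precedence constraints, but capacities are allowed. From now on we treat both problems together.

The online algorithm has $m$ servers of speed $\gamma\ge1$. The offline optimum has $m$ servers of unit speed and the same capacity, and its cost is $Z^*$. Competitive ratios are taken over all admissible spaces and instances.

A *plan* for a set $A$ of cities is a collection of $m$ closed walks from $o$ that serve $A$. It respects capacities and the precedence constraints within $A$, but disregards release dates. Its *length* is that of its longest walk, and $L(A)$ is the least length of a plan for $A$.

Let $C$ be the set of all cities, so that $L(C)=Z^{r=0}$. Omitting services preserves the order of the remaining ones and increases no tour's load. Hence
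$$L(A)\le L(C)\le Z^*\qquad\text{for all }A\subseteq C.\tag{1}$$

### 2.3. The Algorithm

Fix $\rho\ge1$, and let $R(t)$ be the largest distance from $o$ of an online server at time $t$. The fleet is *ready* at time 0, whenever a plan or a recall ends, and while it idles at $o$.

**Algorithm 1 (PAH).**

(1) When ready, the fleet starts a plan of length at most $\rho L(A)$, where $A$ is the set of unserved cities released up to and including that moment. It travels at full speed, and the plan ends when every walk is complete. If $A$ is empty, the fleet idles.

(2) If request $i$ is released while a plan is under way:

- (a) If $\delta_i>R(r_i)$, the plan is *recalled*. All servers go straight to $o$, and the recall ends when the last one arrives.
- (b) If $\delta_i\le R(r_i)$, all servers continue with the plan.

A request released during a recall waits for the next ready time.

For $m=1$ this is algorithm PAH-G of Jaillet and Wagner (2008), where a route means the whole computed solution, including all its tours (see Remark 1). For $m\ge2$ it is their PAH-$m$ with Step (2b) corrected.

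The following corollaries are derived in §3.

**Corollary 1.** *At unit speed, Algorithm 1 is $2\rho$-competitive.*

**Corollary 2.** *With exact plans $(\rho=1)$, Algorithm 1 has competitive ratio exactly $1+1/\gamma$ for every $m$. For $\gamma=1$, no deterministic online algorithm has a smaller ratio.*

## 3. Speed Augmentation

### 3.1. Upper Bound

**Theorem 1.** *For the problems of §§2.1 and 2.2 and all $\rho,\gamma\ge1$, the cost of Algorithm 1 satisfies*
$$Z^{\mathrm{PAH}}\le Z^*+\frac{2\rho-1}{\gamma}L(C)\le\Big(1+\frac{2\rho-1}{\gamma}\Big)Z^*.$$

**Proof.** Let $s$ be the last time in $[0,Z^*]$ at which the fleet is ready. It exists because the fleet is ready at time 0 and is busy only on finitely many open intervals. Let $P$ be the plan, possibly empty, started at $s$, and let $B$ be the set of cities released after $s$.

*The plan $P$ is not recalled.* The optimum serves the farthest city of request $i$ no earlier than $r_i$ and then returns to $o$, so $r_i+\delta_i\le Z^*$. A recall of $P$ by request $i$ would therefore end at the time
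$$r_i+R(r_i)/\gamma\le r_i+\delta_i\le Z^*,$$
contradicting the choice of $s$. Thus $P$ is under way throughout $(s,Z^*]$, and every request $i$ released after $s$ falls under Step (2b). Since the fleet was at $o$ at time $s$, each such request has
$$\delta_i\le R(r_i)\le\gamma(r_i-s).\tag{2}$$

*The set $B$ has a short plan.* Take any offline server that serves part of $B$, and let $l$ be the first city of $B$ it serves, at time $t$. By (2), $d(o,l)\le\gamma(t-s)$. Go straight from $o$ to $l$ and copy this server from then on, serving only cities of $B$. This closed walk has length at most $\gamma(t-s)+(Z^*-t)\le\gamma(Z^*-s)$. These walks preserve the order of service and increase no tour's load, so they form a plan for $B$. Hence
$$L(B)\le\gamma(Z^*-s).\tag{3}$$

*Adding up.* After $P$, the fleet needs only a plan for $B$, and no request remains to recall it. Using (1) and then (3),
$$Z^{\mathrm{PAH}}\le s+\frac{\rho L(C)+\rho L(B)}{\gamma}\le s+\frac{L(B)}{\gamma}+\frac{2\rho-1}{\gamma}L(C)\le Z^*+\frac{2\rho-1}{\gamma}L(C).$$
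The second inequality of the theorem follows from (1). $\square$

Setting $\gamma=1$ gives Corollary 1.

**Remark 1.** Algorithm 1 does not replan when a server passes through $o$ in the middle of a plan. For approximate plans this reading is necessary. Put $n$ cities at one point at distance 1 from $o$, all released at time 0, with $m=1$ and $Q=\infty$. A 2-approximate plan may serve one city on its first tour and the rest on a second. Replanning after every tour could then cost $2n$, whereas $Z^*=2$.

For $m=\rho=1$, the proof also covers replanning at every return to $o$. Count each return as a ready time. The first tour of $P$ is then under way throughout $(s,Z^*]$, and later exact replanning costs no more than finishing $P$ and then serving $B$.

### 3.2. Lower Bounds

**Theorem 2.** *Fix $m\ge1$.*

(a) *For $\gamma=1$, every deterministic online algorithm has competitive ratio at least 2.*

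(b) *For every $\gamma\ge1$, Algorithm 1 has competitive ratio at least $1+1/\gamma$.*

**Proof.** Take a star centered at $o$ with $mk$ rays of length $1/2$, so that distinct tips are at distance 1. All requests are single cities of zero demand, and one is released at each tip at time 0. In each part we add requests so that:

- (i) the online fleet must visit every tip at or after time $k$;
- (ii) the tips can be split into groups $G_1,\dots,G_k$ of size $m$, with no request in $G_t$ released after time $t$.

By (i), some online server visits $k$ distinct tips from time $k$ on, so the online cost is at least $k+(k-1)/\gamma$. By (ii), the offline fleet can serve $G_t$ during $[t,t+1]$, so $Z^*\le k+1$. Letting $k\to\infty$ gives both bounds.

(a) At each time $t=1,\dots,k$, release a request at every tip visited online during $[t-1,t)$. The last request at a tip is not served before time $k$, since that visit would trigger another request. This gives (i). A unit-speed server visits at most one tip during $[t-1,t)$, so at most $m$ tips are requested at time $t$. Put each tip whose last release date is $t\ge1$ into $G_t$, and fill the vacancies with the other tips. This gives (ii).

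(b) Choose $\varepsilon\le1/(4\gamma)$ with $k/\varepsilon$ an integer, and request one fixed tip at times $\varepsilon,2\varepsilon,\dots,k$. A plan started before time $k$ meets such a request while every server is within $1/4$ of $o$, and is recalled. No tip is reached before time $k$, which gives (i). Placing the fixed tip in $G_k$ gives (ii). $\square$

Theorems 1 and 2 together give Corollary 2.

## 4. Two Corrections

### 4.1. The Multiple-Server Rule

In Step (2b) of PAH-$m$ as printed by Jaillet and Wagner (2008), only the server farthest from $o$ continues. The others return to $o$, and a new plan starts once all servers are there. This rule is not 2-competitive, even with $\rho=\gamma=1$.

**Example 1.** Take two servers on the real line with $o=0$. Release cities $-1$ and $1$ at time 1, and city $1/4$ at time $3/2$. The offline servers reach $\pm1$ at time 1, serve $1/4$ on the way back, and finish at time 2.

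The online servers leave for $\pm1$ at time 1. At time $3/2$ both are at distance $1/2$ from $o$, so Step (2b) applies and one of them abandons its city. The other is home at time 3. Serving the abandoned city takes until time 5, so the ratio is $5/2$.

### 4.2. Fast Servers

Theorems 2, 5, and 8 of Jaillet and Wagner (2008) assert that, without advanced information, no online algorithm of speed $\gamma$ beats the ratio $1+1/\gamma$. To see that this fails for large $\gamma$, consider Algorithm 1 with exact plans and no recalls. This is the strategy IGNORE studied by Ascheuer et al. (2000).

**Theorem 3.** *For the problems of §§2.1 and 2.2 and $\gamma\ge8$, IGNORE with exact plans is 1-competitive.*

**Proof.** At time $u\le Z^*$, every offline server is within $Z^*-u$ of $o$. Going to its position and copying it from then on gives the standard estimate $L(A)\le2(Z^*-u)$ for any set $A$ of cities released at or after $u$.

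We show by induction that a nonempty plan started at time $t$ has $t\le Z^*$ and length at most $4(Z^*-t)$. Since $\gamma\ge8$, it then ends by time $(t+Z^*)/2\le Z^*$, which proves the theorem.

If the plan does not start at the end of an earlier nonempty plan, all its cities were released at $t$, and the estimate applies with $u=t$. Otherwise, let the preceding plan start at $u$. By induction, $t\le(u+Z^*)/2\le Z^*$. The new plan's cities were released after $u$, so its length is at most $2(Z^*-u)\le4(Z^*-t)$. $\square$

## 5. Conclusion

The guarantee of Plan-At-Home follows from one choice of reference time. The last plan started by time $Z^*$ is completed, and the cities it leaves behind can be served in the time that the optimum still had left when that plan began. This covers one server with precedence and capacity constraints and, with Step (2b) corrected, several servers without precedence constraints.

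The best deterministic ratio is 2 at unit speed, and the offline cost can be matched at speeds $\gamma\ge8$. We leave open the best ratio for $1<\gamma<8$, and the least speed at which a 1-competitive algorithm exists.

## References

Ascheuer, N., S. O. Krumke, J. Rambau. 2000. Online dial-a-ride problems: Minimizing the completion time. *Proc. STACS 2000. Lecture Notes in Computer Science*, Vol. 1770. Springer, 639–650.

Ausiello, G., E. Feuerstein, S. Leonardi, L. Stougie, M. Talamo. 2001. Algorithms for the on-line travelling salesman. *Algorithmica* **29**(4) 560–581.

Birx, A., Y. Disser. 2020. Tight analysis of the Smartstart algorithm for online dial-a-ride on the line. *SIAM J. Discrete Math.* **34**(2) 1409–1443.

Hu, H.-Y., H.-T. Wei, M.-H. Li, K.-M. Chung, C.-S. Liao. 2022. Online TSP with predictions. arXiv:2206.15364.

Jaillet, P., M. R. Wagner. 2008. Generalized online routing: New competitive ratios, resource augmentation, and asymptotic analyses. *Oper. Res.* **56**(3) 745–757, with electronic companion.

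Lipmann, M. 2003. *On-line Routing*. Ph.D. thesis, Technische Universiteit Eindhoven.
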